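# THE STATIONARY DISTRIBUTION OF THE SCALED STOCHASTIC NEWTON ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaled stochastic Newton algorithm (sSN) of Bui-Thanh and Ghattas evaluates the Hessian $H$ of the negative log-density at the current state and keeps it frozen in the Metropolis ratio. We ask which distribution it samples. For smooth strongly log-concave targets $\pi$ with bounded Lipschitz Hessian, we show that detailed balance holds only for Gaussians. As the step size $\sigma$ tends to zero, the stationary law tends to the density proportional to $\pi\det H$, which equals $\pi$ only for Gaussians. We then consider non-Gaussian product targets with bounded fourth derivative, and step sizes below a threshold independent of the dimension $n$. The stationary law is at total variation distance at least $1-Ce^{-cn}$ from $\pi$, and the sign of an explicit constant $\kappa$ separates two regimes. If $\kappa>0$, the acceptance rate tends to one. If $\kappa<0$, it is $\exp((\kappa+o(1))n\sigma^4+o(1))$ as $n\to\infty$ and $\sigma\to0$. On these targets and in this range of step sizes, no acceptance rule, reversible or not, makes the proposal exact with a nonvanishing acceptance rate unless $\sigma^2=\mathcal O(1/n)$. Finally, we construct targets with condition number arbitrarily close to one on which sSN needs exponentially many steps to mix, for all sufficiently small step sizes.

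**Key words.** Markov chain Monte Carlo; stochastic Newton; frozen Hessian; asymptotic bias; optimal scaling; metastability.

**AMS subject classifications.** 60J22, 65C05, 65C40, 60F10

## 1. Introduction.

Newton's method suggests a natural proposal for sampling a log-concave density $\pi\propto e^{-f}$ on $\mathbb R^n$. Write $g=\nabla f$, $H=\nabla^2f$ and $A=H^{-1}$. For a positive definite matrix $M$, let $q_M(x,\cdot)$ be the density of
$$\mathcal N\big(x-\tfrac{\sigma^2}{2}Mg(x),\ \sigma^2M\big).$$
With constant $M$ this is the proposal of the Metropolis-adjusted Langevin algorithm (MALA), for which $\sigma^2$ can be of order $n^{-1/3}$ on product targets [15]. Stochastic Newton and simplified manifold methods [8, 11] let $M$ depend on the state. With $M=A(x)$, the Metropolis ratio compares $q_{A(x)}(x,y)$ with $q_{A(y)}(y,x)$. The rejection probability is then of order $\sigma$ rather than $\sigma^3$ [7], and $\sigma^2$ must be of order $n^{-1}$ [2, §5]. The order $\sigma^3$ can be recovered with implicit integrators [10].

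Bui-Thanh and Ghattas [2] proposed a cheaper remedy, which is to use the same Hessian in both directions.

**Algorithm 1** One step of sSN from the state $x$

1. Draw $y$ from $q_{A(x)}(x,\cdot)$.
2. Move to $y$ with probability $1\wedge\dfrac{\pi(y)\,q_{A(x)}(y,x)}{\pi(x)\,q_{A(x)}(x,y)}$. Otherwise stay at $x$.

They state that this chain satisfies detailed balance. For $x\sim\pi$, and under an assumption on a fourth order Taylor term, they derive the scaling $\sigma^2=\ell^2n^{-1/3}$, leaving larger step sizes open. Each step of Algorithm 1 is indeed a step of a $\pi$-reversible kernel. But the kernel is selected by the current state, and adaptive selection among valid kernels can change the limiting law [16]. This raises the question studied here: *what does sSN sample?*

The closest earlier results concern the diffusion underlying the proposal. Xifara et al. [18] observed that it lacks a divergence term and is in general not reversible with respect to $\pi$. Rensmeyer and Niggemann [14] computed its invariant density in dimension one, for any metric. Durmus and Eberle [6] give upper bounds on the bias of unadjusted samplers in high dimension. We know of no analysis of the stationary law under a frozen Metropolis step. The difficulty is that the chain has no evident reversible measure, its acceptance step couples all coordinates, and its acceptance probability can be exponentially small.

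In Section 2 we prove dimension-free estimates showing that the frozen Metropolis step is too weak to undo the drift of the proposal. In Section 3 we identify the small-step limit of the stationary law as
$$\hat\pi(x)\propto\pi(x)\det H(x),\tag{1.1}$$
and characterize the Gaussians as the only targets with $\hat\pi=\pi$ or with detailed balance. Section 4 carries out the scaling analysis for product targets under the true stationary law, and bounds the acceptance rate of every exact rule. Section 5 shows that sSN can also mix exponentially slowly. Metastability on log-concave targets was previously obtained from the finite step size of kinetic integrators [1] and from adversarial score errors [3]. In our example the derivatives are exact and the step size may be arbitrarily small. Section 6 concludes.

## 2. The sSN chain and its jump chain.

Throughout, $f$ is smooth and satisfies
$$\Lambda^{-1}I\preceq H(x)\preceq\Lambda I,\qquad \|H(x)-H(y)\|_F\le\Lambda|x-y|,\tag{2.1}$$
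where $\|\cdot\|_F$ is the Frobenius norm. Algorithm 1 commutes with affine changes of variables, so (2.1) is needed only in some affine coordinates. We normalize $\min f=f(0)=0$. Then $f$ and $|g|^2$ are comparable to $|x|^2$.

The positive constants $C,c,\sigma_0$ may change from line to line. They depend on $\Lambda$, and in Sections 4 and 5 on the one-dimensional profile defining the target, but never on $n$, $\sigma$ or $x$. Unless stated otherwise, $0<\sigma\le\sigma_0\le1$. We write $\|\cdot\|$ for total variation distance, and set
$$\omega=n+|x|^2,\qquad b=-\tfrac12Ag,\qquad L\phi=b\cdot\nabla\phi+\tfrac12\operatorname{tr}(A\nabla^2\phi).$$

The proposal is $y=x+v$, where $v=\sigma^2b+\sigma A^{1/2}z$, the vector $z$ is standard normal, and $A,b$ are evaluated at $x$. Let $Q$ be its kernel, and let $\mathbb E$ denote expectation over $z$. The logarithm of the ratio in Algorithm 1 is
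$$T=f(x)-f(y)+\tfrac12v\cdot(g(x)+g(y))-\tfrac{\sigma^2}{8}\big(g(y)^TAg(y)-g(x)^TAg(x)\big).\tag{2.2}$$
Since $\nabla_vT=\frac12(g(x)-g(y)+H(y)v)-\frac{\sigma^2}4H(y)Ag(y)$, we have
$$|\nabla_vT|\le C(|v|\wedge|v|^2)+C\sigma^2(|x|+|v|).\tag{2.3}$$
Define the acceptance probability, the jump kernel and the sSN kernel by
$$a(x)=\mathbb E[1\wedge e^T],\qquad J(x,dy)=\frac{1\wedge e^T}{a(x)}\,Q(x,dy),\qquad P=aJ+(1-a)I.$$

We use two published results. The first follows from the Maurey–Pisier inequality [12]: for smooth $h$ of polynomial growth,
$$\mathbb E\,e^{h(z)-\mathbb Eh(z)}\le\mathbb E\,e^{2|\nabla h(z)|^2}.\tag{2.4}$$
The second is Harris' theorem, in the following form [9, Theorems 1.2 and 1.3]. Let $K$ be a Markov kernel, $V\ge0$, $D>0$ and $u,p\in(0,1)$. Suppose that $KV\le(1-u)V+D$, and that $K(x,\cdot)\ge p\,\xi$ on $\{V\le4D/u\}$ for a probability measure $\xi$. Then $K$ has a unique invariant law, and it contracts the distance $\int(1+\frac{p}{2D}V)\,d|\mu_1-\mu_2|$ by the factor $1-(p\wedge u)/8$.

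**Lemma 2.1.** *Let $\Psi$ be $f$ or $\pm|x|^2/2$, up to an additive constant, and let $0\le\theta\le1$. Then*

*i)* $\ \log Qe^{\theta\Psi}\le\theta\Psi+\sigma^2\big(\theta L\Psi+C\theta^2|x|^2\big)+C\sigma^3\omega$;

*ii)* $\ a\ge\exp(-C\sigma^3\omega)$.

*Proof.* Realize $y$ as $Y_{\sigma^2}$, where $Y_s=x+sb+A^{1/2}B_s$ and $B$ is a Brownian motion. By Itô's formula,
$$\mathbb E\Psi(y)-\Psi(x)=\int_0^{\sigma^2}\mathbb E\big[b\cdot\nabla\Psi(Y_s)+\tfrac12\operatorname{tr}(A\nabla^2\Psi(Y_s))\big]ds.$$
The bracket differs from $L\Psi(x)$ by at most $C(|b|+\|A\|_F)|Y_s-x|$. Here $|b|+\|A\|_F\le C\sqrt\omega$ and $\mathbb E|Y_s-x|\le C\sigma\sqrt\omega$. Hence
$$\mathbb E\Psi(y)=\Psi(x)+\sigma^2L\Psi(x)+\mathcal O(\sigma^3\omega).\tag{2.5}$$
Also $|\nabla_z\Psi(y)|^2\le C\sigma^2(|x|^2+\sigma^2|z|^2)$. Applying (2.4) to $\theta\Psi(y)$ gives i).

Gaussian integration by parts gives
$$\tfrac12\mathbb E[v\cdot(g(x)+g(y))]=\tfrac{\sigma^2}2\mathbb E\big[b\cdot(g(x)+g(y))+\operatorname{tr}(AH(y))\big]=\sigma^2Lf+\mathcal O(\sigma^3\omega).$$
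The last term of (2.2) is at most $C\sigma^2|v|(|x|+|v|)$ in absolute value. With (2.5) for $\Psi=f$, we obtain $|\mathbb ET|\le C\sigma^3\omega$. By (2.3) and the Gaussian Poincaré inequality, $\operatorname{Var}T\le C\sigma^6\omega^2$. Jensen's inequality $a\ge e^{-\mathbb E|T|}$ now gives ii). □

Thus conditioning on acceptance increases probabilities by a factor of at most $e^{C\sigma^3\omega}$, whereas the drift of the proposal acts on the scale $e^{\sigma^2\omega}$.

**Lemma 2.2.** *There is $\theta_0>0$ such that $W=e^{\theta_0f}$ has the following property. Let $K(x,dy)=\gamma(x,y)Q(x,dy)$ be a Markov kernel, with $\gamma$ positive and continuous and $\mathbb E\gamma(x,y)^2\le e^{C\sigma^3\omega}$. Then*
$$Kf\le(1-c\sigma^2)f+Cn\sigma^2,\qquad K^jW\le e^{Cn}\,W^{(1-c\sigma^2)^j}\quad(j\ge0).\tag{2.6}$$
*Moreover, $K$ has a unique invariant law $\mu$, and*
$$\mu(e^{s\omega})\le e^{Csn}\qquad(0\le s\le c).\tag{2.7}$$

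*Proof.* We have $Lf=\frac12(n-g^TAg)\le n/2-c|x|^2$. Apply Lemma 2.1 i) with $\theta=2\theta_0$ small. The Cauchy–Schwarz inequality then gives
$$KW\le(\mathbb E\gamma^2)^{1/2}(QW^2)^{1/2}\le e^{Cn\sigma^2}W^{1-c\sigma^2}.$$
Jensen's inequality for the logarithm gives the first bound in (2.6). Jensen's inequality for powers in $(0,1)$ gives the second by induction.

Since $K$ has a positive continuous density, Harris' theorem applies with $V=f$. Letting $j\to\infty$ in (2.6) yields $\mu(W)\le e^{Cn}$. As $e^{s|x|^2}\le W^{Cs}$, Jensen's inequality gives (2.7). □

Lemma 2.2 applies to $Q$ and, by Lemma 2.1 ii), to $J$. Let $\eta$ be the invariant law of $J$. A finite measure $\nu$ is $P$-invariant exactly when $a\nu$ is $J$-invariant, and (2.7) gives $\eta(a^{-2})\le e^{Cn\sigma^3}$. So sSN has a unique stationary law $\nu$, and for every Borel set $\mathcal B$,
$$\nu(\mathcal B)=\frac{\eta(1_{\mathcal B}/a)}{\eta(1/a)}\le e^{Cn\sigma^3}\eta(\mathcal B)^{1/2}.\tag{2.8}$$

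## 3. Detailed balance and asymptotic convergence of sSN.

In this section the dimension is fixed.

**3.1. Detailed balance.** Let $\sigma>0$ be arbitrary, and put $\Phi_M(x,y)=\log[\pi(x)q_M(x,y)]$. By continuity, detailed balance with respect to $\pi$ means that, for all $x,y$,
$$\Phi_{A(x)}(x,y)\wedge\Phi_{A(x)}(y,x)=\Phi_{A(y)}(x,y)\wedge\Phi_{A(y)}(y,x).\tag{3.1}$$
Suppose that this holds, and write $v=y-x$. For both $M=A(x)$ and $M=A(y)$, the computation (2.2) gives
$$\Phi_M(y,x)-\Phi_M(x,y)=-\tfrac{\sigma^2}4\,g(x)\cdot v+\mathcal O(|v|^2)\qquad(v\to0).$$
The open set on which both differences are positive therefore has $(x,x)$ in its closure whenever $x\neq0$. On that set, (3.1) says that $G=\Phi_{A(y)}(x,y)-\Phi_{A(x)}(x,y)$ vanishes. Explicitly,
$$G=\frac12\log\frac{\det H(y)}{\det H(x)}-\frac{v^T(H(y)-H(x))v}{2\sigma^2}-\frac{\sigma^2}8g(x)^T(A(y)-A(x))g(x).$$
By continuity, all derivatives of $G$ vanish on the diagonal. Only the last term contributes to the mixed second derivatives there, so
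$$0=\partial_{x_l}\partial_{y_k}G\big|_{y=x}=\frac{\sigma^2}4\sum_j(Ag)_j\,\partial_jH_{kl}.$$
Hence $H$ is constant along the Newton flow $\dot x=-Ag$. On this flow $g(x_t)=e^{-t}g(x_0)$, so every trajectory tends to $0$, and $H\equiv H(0)$. Conversely, if $H$ is constant then sSN is preconditioned MALA. We have proved the following.

**Theorem 3.1.** *Assume (2.1) and fix any $\sigma>0$. The sSN chain satisfies detailed balance with respect to $\pi$ if and only if $\pi$ is Gaussian.*

**3.2. The small-step limit.** The symmetry of third derivatives gives
$$\sum_j\partial_jA_{ij}=-\sum_{j,k,l}A_{ik}\,(\partial_j\partial_k\partial_lf)\,A_{lj}=-\sum_kA_{ik}\,\partial_k\log\det H.$$
This is the classical Piola identity $\operatorname{div}(A\det H)=0$; an equivalent computation appears in [18]. With $\hat\pi$ as in (1.1), it shows that
$$L\phi=\frac1{2\hat\pi}\operatorname{div}(\hat\pi A\nabla\phi).$$

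The diffusion generated by $L$ is uniformly elliptic and has smooth coefficients of linear growth. It is therefore nonexplosive and reversible with respect to $\hat\pi$. Since $Lf\le n/2-cf$, Harris' theorem for its time-one kernel gives convergence to $\hat\pi$, locally uniformly in the starting point.

The kernel $Q$ is the Euler scheme for this diffusion. It converges weakly on finite time intervals, locally uniformly in the starting point [17, §11.2]. Consequently, for bounded continuous $\phi$ and every $R$,
$$\lim_{t\to\infty}\ \limsup_{\sigma\to0}\ \sup_{|x|\le R}\big|Q^{\lfloor t/\sigma^2\rfloor}\phi(x)-\hat\pi(\phi)\big|=0.\tag{3.2}$$

Since $aJ\le Q$, we have $\|J(x,\cdot)-Q(x,\cdot)\|\le1-a(x)\le C\sigma^3\omega$. By (2.7), $\eta(\omega)\le Cn$. Hence $\|\eta-\eta Q\|\le Cn\sigma^3$, and
$$\|\eta-\eta Q^{\lfloor t/\sigma^2\rfloor}\|\le Cnt\sigma.$$
The laws $\eta$ are tight, so (3.2) shows that $\eta\to\hat\pi$ weakly. Also $\|\nu-\eta\|\le\eta(1/a)-1\to0$.

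Finally, $\hat\pi=\pi$ exactly when $\det H$ is constant. By the Jörgens–Calabi–Pogorelov theorem [13], a smooth convex function on $\mathbb R^n$ with constant positive Hessian determinant is quadratic. This proves the next result.

**Theorem 3.2.** *Assume (2.1). For $\sigma\le\sigma_0(\Lambda)$, the sSN chain has a unique stationary law $\nu$. As $\sigma\to0$, this law converges weakly to $\hat\pi\propto\pi\det H$. The limit equals $\pi$ if and only if $\pi$ is Gaussian.*

**Remark 3.3.** Consider logistic regression with prior $\mathcal N(0,s^2I)$, as in [2, §5.2]. Let $w_i$ be the design vectors and $p_i(x)$ the success probabilities. Then (2.1) holds, and expansion in principal minors gives
$$\det H=s^{-2n}\sum_Ss^{2|S|}\det\big[(w_i\cdot w_j)_{i,j\in S}\big]\prod_{i\in S}p_i(1-p_i),$$
where $S$ runs over subsets of the observations. So $\hat\pi$ is a mixture of posteriors, each with one fictitious success and one fictitious failure added at every design point in $S$.

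## 4. Scaling analysis for sSN in high dimensions.

Following [2], we take $f(x)=\sum_iF(x_i/\lambda_i)$. By affine invariance we may set $\lambda_i=1$. We assume that $F$ is smooth, that $\min F=F(0)=0$, and that
$$\Lambda^{-1}\le F''\le\Lambda,\qquad|F'''|,\ |F''''|\le\Lambda.\tag{4.1}$$
Then (2.1) holds for every $n$. Let $q$, $\pi_1$, $\hat\pi_1$, $W_1$ and $\tau$ be the one-dimensional versions of $Q$, $\pi$, $\hat\pi$, $W$ and $T$. Thus $Q=q^{\otimes n}$ and $T=\sum_i\tau(x_i,y_i)$. The analysis is governed by the constant
$$\kappa=\frac18\int\Big(\frac1{F''}\Big)''d\hat\pi_1.\tag{4.2}$$

**4.1. Two technical lemmas.** The first describes the stationary law uniformly in the dimension.

**Lemma 4.1.** *Let $\phi$ be continuous with at most quadratic growth, and let $\epsilon>0$. There are $\sigma_1,c_1>0$, depending only on $F,\phi,\epsilon$, such that for all $n$ and all $\sigma\le\sigma_1$ the set*
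$$\Big\{x:\Big|\frac1n\sum_i\phi(x_i)-\hat\pi_1(\phi)\Big|>\epsilon\Big\}$$
*has mass at most $2e^{-c_1n}$ under both $\eta$ and $\nu$.*

*Proof.* We may assume $\hat\pi_1(\phi)=0$. Choose $\theta>0$ so small that $h=e^{2\theta\phi}$ satisfies $\sup(h^2/W_1)<\infty$ and $\hat\pi_1(h)<e^{\theta\epsilon/2}$. Let $\delta>0$ be small, and put $j=\lfloor t/\sigma^2\rfloor$. We claim that, for some $t$ and all small $\sigma$,
$$q^jh(x)\le\exp(\theta\epsilon/2+\delta x^2)\qquad(x\in\mathbb R).\tag{4.3}$$
By (2.6) in dimension one, $q^jh\le C'e^{\delta x^2/2}$ for all large $t$, with $C'$ independent of $t$ and $\sigma$. This gives (4.3) outside an interval $[-R,R]$ that does not depend on $t$. On that interval $q^jh^2$ is bounded uniformly in $j$ and $\sigma$. By truncation, (3.2) therefore extends to $h$, and the claim follows.

Lemma 2.1 ii) gives $J\le\tilde q^{\otimes n}$, where $\tilde q(x,dy)=e^{C\sigma^3(1+x^2)}q(x,dy)$. Let $(X_l)$ be the chain with kernel $q$. Convexity, Jensen's inequality and (2.6) give, for small $\sigma$,
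$$\mathbb E_x\,e^{2C\sigma^3\sum_{l<j}(1+X_l^2)}\le\frac1j\sum_{l<j}\mathbb E_x\,e^{2C\sigma t(1+X_l^2)}\le e^{C''\sigma t(1+x^2)}\le e^{\delta(1+x^2)}.$$
Combining this with (4.3) by the Cauchy–Schwarz inequality, we get $\tilde q^{\,j}e^{\theta\phi}\le e^{\theta\epsilon/4+\delta(1+x^2)}$. Since $\eta=\eta J^j$, it follows from (2.7) that
$$\eta\big(e^{\theta\sum_i\phi(x_i)}\big)\le e^{n\theta\epsilon/4}\,\eta(e^{\delta\omega})\le e^{n(\theta\epsilon/4+C\delta)}.$$
Take $C\delta\le\theta\epsilon/4$. Markov's inequality gives $\eta(\sum_i\phi(x_i)>n\epsilon)\le e^{-n\theta\epsilon/2}$. The same argument applies to $-\phi$, and (2.8) transfers the bound to $\nu$. □

**Lemma 4.2.** *Let $\bar\tau(x)=\mathbb E\tau(x,y)$.*

*i) We have $|\bar\tau|\le C\sigma^4(1+x^2)$. As $\sigma\to0$, the function $\sigma^{-4}\bar\tau$ converges locally uniformly to a continuous function $m$ with $\hat\pi_1(m)=\kappa$.*

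*ii) For $|s|\le c\sigma^{-2}$, we have $\log\mathbb Ee^{s(\tau-\bar\tau)}\le Cs^2\sigma^6(1+x^2)$.*

*Proof.* By (2.2),
$$\tau=\Delta(v)-\tfrac{\sigma^2A}8\big(F'(x+v)^2-F'(x)^2\big),$$
where $\Delta(0)=\Delta'(0)=0$ and $\Delta''(v)=\frac12vF'''(x+v)$. By (2.3), replacing $v$ with $w=\sigma A^{1/2}z$ changes $\tau$ by at most $C\sigma^4|x|(1+z^2+|x|)$. After this replacement the mean is $\mathcal O(\sigma^4(1+|x|))$. Indeed, $w$ is symmetric, $\Delta(w)=F'''(x)w^3/12+\mathcal O(w^4)$, and $|(F'^2)''(x)|\le C(1+|x|)$. This proves the bound in i).

Locally uniformly in $x$,
$$\Delta(v)=\frac{F'''v^3}{12}+\frac{F''''v^4}{24}+\mathcal O(|v|^5),$$
$$F'(x+v)^2-F'(x)^2=2F'F''v+(F''^2+F'F''')v^2+\mathcal O(|v|^3).$$
To leading order, the first four moments of $v$ are $-\frac12\sigma^2AF'$, $\sigma^2A$, $-\frac32\sigma^4A^2F'$ and $3\sigma^4A^2$. The limit is therefore
$$m=\frac{A^2}8\big(F''''-2F'F'''+F'^2F''-F''^2\big)=\frac{A^2}8\,e^F\big(e^{-F}F''\big)''.$$
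Two integrations by parts give $\hat\pi_1(m)=\hat\pi_1(A'')/8=\kappa$.

For ii), put $Y=z^4\wedge(z^2/\sigma^2)$. By (2.3), $|\partial_z\tau|^2\le C\sigma^6(1+x^2+Y)$. For $0\le\lambda\le\sigma^2/4$,
$$\mathbb Ee^{\lambda Y}\le1+\lambda\,\mathbb E[z^4e^{z^2/4}]\le e^{C\lambda}.$$
Apply (2.4) to $s\tau$, and use this bound with $\lambda=2Cs^2\sigma^6$. □

**4.2. Asymptotic average acceptance rate.** Let
$$\mathcal G_\epsilon=\big\{x:\ |\mathbb ET-\kappa n\sigma^4|\le\epsilon n\sigma^4,\ \ \omega\le(2+\hat\pi_1(x^2))n\big\}.$$
By Lemma 4.2 i), for small $\sigma$ the function $\sigma^{-4}\bar\tau$ lies between the functions $m\pm(\epsilon/4+C(1+x^2)\chi)$. Here $\chi$ is a continuous cutoff with values in $[0,1]$, equal to $0$ on $[-R,R]$ and to $1$ outside $[-R-1,R+1]$. For large $R$, both functions have $\hat\pi_1$-mean within $\epsilon/2$ of $\kappa$. Applying Lemma 4.1 to them and to $x^2$ gives
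$$\eta(\mathcal G_\epsilon^c),\ \nu(\mathcal G_\epsilon^c)\le6e^{-c_\epsilon n}\qquad(\sigma\le\sigma_\epsilon).\tag{4.4}$$

Assume now that $\kappa\ne0$. Put $\vartheta=0$ if $\kappa>0$ and $\vartheta=1$ if $\kappa<0$, and define
$$\zeta(x_i)=\mathbb Ee^{\vartheta\tau(x_i,y_i)},\qquad Z(x)=\mathbb Ee^{\vartheta T}=\prod_i\zeta(x_i).$$
We show that $a$ is close to the product $Z$. Let $s\ge1$ and $u=-s\operatorname{sign}\kappa$. Checking the two signs of $\kappa$ separately gives
$$0\le e^{\vartheta T}-(1\wedge e^T)\le s^{-1}e^{(\vartheta+u)T}.$$
Also $Z\ge e^{\vartheta\mathbb ET}$. For $s\le c\sigma^{-2}$ and $x\in\mathcal G_{|\kappa|/2}$, Lemma 4.2 ii) therefore yields
$$1-a/Z\le s^{-1}\exp\big(-s|\kappa|n\sigma^4/2+Cs^2n\sigma^6\big).$$
Taking $s$ to be a small multiple of $\sigma^{-2}$, we obtain
$$0\le1-a/Z\le C\sigma^2e^{-cn\sigma^2}\le C/n\qquad\text{on }\mathcal G_{|\kappa|/2}.\tag{4.5}$$

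If $\kappa>0$, then $Z=1$, and (4.4) and (4.5) give $1-\nu(a)\le C/n$.

If $\kappa<0$, fix $\epsilon<|\kappa|/2$ and let $n\to\infty$, $\sigma\to0$. On $\mathcal G_\epsilon$, Lemma 4.2 ii) gives $\log Z=\mathbb ET+\mathcal O(n\sigma^6)$. Hence, eventually,
$$|\log a-\kappa n\sigma^4|\le2\epsilon n\sigma^4+C/n\qquad\text{on }\mathcal G_\epsilon.$$
By (4.4), the complement has mass $o(e^{(\kappa-2\epsilon)n\sigma^4})$. As $\epsilon$ is arbitrary,
$$\log\nu(a)=(\kappa+o(1))\,n\sigma^4+o(1).\tag{4.6}$$

**4.3. The stationary law in total variation.** We continue to assume $\kappa\neq0$. Consider the one-dimensional Markov kernel
$$k(x,dy)=\frac{e^{\vartheta\tau(x,y)}}{\zeta(x)}\,q(x,dy).$$
By Lemma 4.2 ii), it satisfies the hypothesis of Lemma 2.2. Let $\mu$ be its invariant law, and let $\rho_\sigma$ be the probability measure proportional to $\mu/\zeta$.

For $x$ and $y$ in fixed compact intervals, the density of $k$ is at least $e^{-C/\sigma^2}$. By (2.6), Harris' theorem applies with $V=F$, $u=c\sigma^2$, $D=C\sigma^2$ and $p=e^{-C/\sigma^2}$. For some constant $C_1$, it gives
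$$\|k^j(x,\cdot)-\mu\|\le C(1+x^2)\exp\big(-je^{-C_1/\sigma^2}\big).$$
Put $K=k^{\otimes n}$. Since $aJ\le ZK$, we get from (4.4) and (4.5) that
$$\|\eta-\eta K\|\le\eta(1-a/Z)\le Ce^{-cn\sigma^2}.$$
With $j=\lceil ne^{C_1/\sigma^2}\rceil$, it follows that
$$\|\eta-\mu^{\otimes n}\|\le j\|\eta-\eta K\|+C\eta(\omega)e^{-n}\le Cn\,e^{C_1/\sigma^2-cn\sigma^2}.$$
Suppose that $n\sigma^4$ exceeds a sufficiently large constant. Then $C_1/\sigma^2\le cn\sigma^2/2$ and $n\le(n\sigma^2)^2$, so the right side is at most $Ce^{-c'n\sigma^2}$.

To pass from $\eta$ to $\nu$, note that the total mass of $|\eta/a-\mu^{\otimes n}/Z|$ is at most
$$\eta\big(a^{-1}(1-a/Z)\big)+\int Z^{-1}\,d|\eta-\mu^{\otimes n}|.$$
We have $Z^{-1}\le a^{-1}\le e^{C\sigma^3\omega}$, and (2.7) holds for both $\eta$ and $\mu^{\otimes n}$. By the Cauchy–Schwarz inequality, the sum is at most $Ce^{Cn\sigma^3-c'n\sigma^2/2}$. Since $\eta(1/a)\ge1$, normalizing gives $\|\nu-\rho_\sigma^{\otimes n}\|\le Ce^{-cn\sigma^2}$.

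Finally, let $F$ be nonquadratic, with any value of $\kappa$. Some bounded continuous $\phi$ has $\pi_1(\phi)\ne\hat\pi_1(\phi)$. The average $\frac1n\sum_i\phi(x_i)$ concentrates exponentially at the first value under $\pi$, by Hoeffding's inequality, and at the second under $\nu$, by Lemma 4.1. We collect what has been proved.

**Theorem 4.3.** *Assume (4.1). There are $\sigma_0,c,C>0$, depending only on $F$, such that the following hold for all $n$ and all $\sigma\le\sigma_0$.*

*i) If $F$ is not quadratic, then $\|\nu-\pi\|\ge1-Ce^{-cn}$.*

*ii) If $\kappa>0$, the stationary acceptance rate satisfies $\nu(a)\ge1-C/n$.*

*iii) If $\kappa<0$, it satisfies (4.6) whenever $n\to\infty$ and $\sigma\to0$.*

*iv) If $\kappa\ne0$ and $n\sigma^4\ge C$, then $\|\nu-\rho_\sigma^{\otimes n}\|\le Ce^{-cn\sigma^2}$. For $\kappa>0$, the measure $\rho_\sigma^{\otimes n}$ is the stationary law of the proposal chain with no Metropolis step.*

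In particular, let $\kappa\neq0$ and $\sigma^2=\ell^2n^{\varepsilon-1/3}$ with $0\le\varepsilon<1/3$. This covers the scaling recommended in [2] and the range left open there. The stationary acceptance rate then tends to $1$ or to $0$, according to the sign of $\kappa$.

**Remark 4.4.** Both signs occur. If $F=x^2/2+\epsilon\psi$, where $\psi$ and its first four derivatives are bounded, then
$$\kappa=-\tfrac\epsilon8\,\mathbb E\psi''''(z)+\mathcal O(\epsilon^2).$$
For $\psi=e^{-1/(2x^2)}1_{x>0}$, we have $\mathbb E\psi(\sqrt s\,z)=\frac12e^{-1/\sqrt s}$. Differentiating twice in $s$ gives $\mathbb E\psi''''(z)=-1/e$. So $\kappa$ has the sign of $\epsilon$ when $|\epsilon|$ is small. This is consistent with [2, Table 5.2], where $\epsilon=0.1$. There the number of acceptances out of 5000 rises from 2979 at $n=100$ to 5000 at $n=10^5$.

**4.4. Optimal scaling.** Let $\kappa<0$ and $\sigma^2=\ell^2n^{-1/2}$. By (4.6), $\nu(a)\to e^{\kappa\ell^4}$. For a small fixed $s>0$, we have $\nu(e^{s\omega})\le\eta(e^{s\omega}/a)\le e^{Cn}$, so $\nu(\omega)\le Cn$. With Lemma 4.1, this shows that $|v|^2/(n\sigma^2)\to\hat\pi_1(1/F'')$ in $L^1$ when $x\sim\nu$. The stationary mean square jump $S$ per coordinate therefore satisfies
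$$\sqrt n\,S\longrightarrow\ell^2e^{\kappa\ell^4}\,\hat\pi_1(1/F'').$$
The limit is largest when the acceptance rate is $e^{-1/2}\approx0.607$.

We next ask whether another acceptance rule could keep large steps and sample $\pi$. Let $\alpha(x,y)\in[0,1]$ be any measurable acceptance probability for the proposal $Q$ that leaves $\pi$ invariant. Then the measure $\Gamma=\alpha(x,y)\pi(dx)Q(x,dy)$ has equal marginals, and its mass $\bar\alpha$ is the average acceptance rate.

We use a test function as in the Donsker–Varadhan variational formula [5]. Let $\psi=-\frac12\log\det H$, which is bounded. Then $\int(\psi(y)-\psi(x))\,d\Gamma=0$, and $1+u\le e^u$ gives
$$\bar\alpha\le\iint\sqrt{\frac{\det H(x)}{\det H(y)}}\ \pi(dx)\,Q(x,dy).\tag{4.7}$$
For a product target the right side is $[\pi_1(qh/h)]^n$, where $h=(F'')^{-1/2}$. The quotient $(qh-h)/\sigma^2$ converges pointwise to $Lh$ and is bounded in absolute value by $C(1+|x|)$. Moreover,
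$$\pi_1(Lh/h)=\tfrac12\pi_1\big(h(h''-F'h')\big)=-\tfrac12\pi_1(h'^2).$$
Dominated convergence gives the following result.

**Theorem 4.5.** *Assume (4.1). Every acceptance rule for the sSN proposal that leaves $\pi$ invariant, reversible or not, has average acceptance rate*
$$\bar\alpha\le\exp\Big\{-n\sigma^2\Big(\frac18\int\frac{F'''^2}{F''^3}\,d\pi_1+o(1)\Big)\Big\}.$$
*The term $o(1)$ tends to zero with $\sigma$ and depends on neither $n$ nor the rule. In particular, if $F$ is not quadratic and $\sigma\le\sigma_0$, an acceptance rate bounded away from zero forces $\sigma^2=\mathcal O(1/n)$.*

## 5. Slow mixing for a non-product target.

The density $\hat\pi$ need not be log-concave. We now build a nearly Gaussian target whose typical set repels the chain.

Fix $\epsilon\in(0,1)$. Let $\chi$ be a smooth function supported in $[-1,1]$ and equal to $1$ near $0$. For $0<\gamma\le1/2$, put
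$$U(r)=\frac{r^2}2+\frac{(r-1)^3}2\,\chi\Big(\frac{r-1}\gamma\Big),\qquad f(x)=nU(r),\qquad r=\frac{|x|}{\sqrt n}.$$
The Hessian has the radial eigenvalue $U''$, and the eigenvalue $U'/r$ with multiplicity $n-1$. Both are $1+\mathcal O(\gamma)$, and we fix $\gamma$ so that they lie in $[1-\epsilon,1+\epsilon]$.

The Hessian equals $I$ unless $\frac12\le r\le\frac32$. As a function of $x/\sqrt n$ it is Lipschitz in operator norm, uniformly in $n$. Since $\|\cdot\|_F\le\sqrt n\,\|\cdot\|_{\rm op}$, condition (2.1) holds with $\Lambda$ independent of $n$.

Under $\pi$, the density of $r$ is proportional to $r^{-1}e^{-n(U-\log r)}$. The function $U-\log r$ is uniformly convex and is minimized at $r=1$. Hence, for each fixed $\delta>0$, the mass $\pi(|r-1|>\delta)$ is exponentially small in $n$.

On the other hand,
$$L\frac{|x|^2}2=\frac12\Big(\frac1{U''}+\frac{(n-1)r}{U'}-\frac{nrU'}{U''}\Big)=\frac{nr}2\,\frac{U''-U'^2}{U'U''}+\mathcal O(1).\tag{5.1}$$
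At $r=1$ we have $U'=U''=1$ and $U'''=3$. So $U''-U'^2$ vanishes there and has derivative $1$. Fix $\delta<1/4$ such that it has the sign of $r-1$ for $0<|r-1|\le2\delta$.

Take $\varsigma=1$ for a chain started inside the sphere $r=1$, and $\varsigma=-1$ for one started outside. Put $r_0=1-2\varsigma\delta$ and $r_1=1-\varsigma\delta$, and define
$$\Psi=\frac\varsigma2(|x|^2-nr_0^2),\qquad\beta=\frac12|r_1^2-r_0^2|,\qquad V=e^{\theta\Psi}.$$
We always have $PV\le(1-a)V+QV$. There are two regions to consider.

On $\{0\le\Psi<\beta n\}$, we have $|x|^2\le4n$, and (5.1) gives $L\Psi\le-cn$ for large $n$. Choose $\theta$ small, and then $\sigma_0$ small. The two parts of Lemma 2.1 give $QV\le e^{-cn\sigma^2}V\le aV$. Hence $PV\le V$ there.

On $\{\Psi\le0\}$, we have $|L\Psi|\le C\omega\le C(n+|\Psi|)$. Lemma 2.1 i) gives
$$\log QV\le-\theta|\Psi|+C\sigma^2(n+|\Psi|)\le Cn\sigma^2.$$

Thus $PV\le V+e^{Cn\sigma^2}$ on all of $\{\Psi<\beta n\}$. Start the chain in $\{\Psi\le0\}$, and let $N$ be the first time at which $\Psi\ge\beta n$. Stopping at $N\wedge j$ gives
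$$e^{\theta\beta n}\,\mathbb P(N\le j)\le1+je^{Cn\sigma^2}.$$
Decreasing $\sigma_0$ once more, we obtain $\mathbb P(N\le j)\le(j+1)e^{-cn}$. At least one of the sets $\{r<1\}$ and $\{r>1\}$ has $\nu$-mass at most $1/2$, so the following is proved.

**Theorem 5.1.** *For every $\epsilon\in(0,1)$ there are $\delta,c,C,\sigma_0,n_0>0$ with the following property. For each $n\ge n_0$ there is a smooth radial target, satisfying (2.1) uniformly in $n$, with*
$$(1-\epsilon)I\preceq H\preceq(1+\epsilon)I,\qquad\pi(|r-1|\le\delta)\ge1-Ce^{-cn},$$
*such that for every $0<\sigma\le\sigma_0$:*

*i) from any state with $|r-1|\ge2\delta$, the sSN chain enters or crosses the shell $\{|r-1|\le\delta\}$ within $j$ steps with probability at most $(j+1)e^{-cn}$;*

*ii) for at least one of the regions $\{r\le1-2\delta\}$ and $\{r\ge1+2\delta\}$, every starting point $x$ in that region satisfies*
$$\|P^j(x,\cdot)-\nu\|\ge\tfrac12-(j+1)e^{-cn}.$$

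**Remark 5.2.** With the divergence term restored, the Newton–Langevin diffusion has a dimension-free spectral gap on every such target, by the Brascamp–Lieb inequality [4]. The barrier is thus created by the omitted term, and the frozen Metropolis step does not remove it. The proofs of Theorems 3.2, 4.3 i) and 5.1 also apply with $a\equiv1$ and $J=Q$. These results therefore hold for the unadjusted Hessian-preconditioned Langevin algorithm without the divergence term as well.

## 6. Conclusions.

Under (2.1), sSN with small steps samples $\pi\det H$ rather than $\pi$, and the two agree only for Gaussians. On non-Gaussian product targets satisfying (4.1), this makes the stationary law nearly singular to the target in high dimension. When $\kappa>0$ almost every proposal is accepted, so the acceptance rate gives no warning of the error. On these targets no other acceptance rule can make the same proposal exact at the scaling $n^{-1/3}$ with a nonvanishing acceptance rate. For non-product targets, the determinant can also make the chain exponentially slow.

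Two cases remain open. We have not determined the acceptance rate for non-Gaussian factors with $\kappa=0$, where a nondegenerate $n^{-1/3}$ limit remains possible. Apart from Theorem 3.1 and inequality (4.7), our results also require $\sigma\le\sigma_0$, and we do not know whether a non-Gaussian $\pi$ can be invariant at an exceptional large step size.
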